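\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rin}{\mathcal{R}^{in}}
\newcommand{\sq}[1]{\mathbf{#1}}

\begin{document}

\title{A Short Proof of the Inner Bound for Integrated Sensing and
Communication with Rate-Limited Helpers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Boche, Oechtering and Skoglund gave an inner bound on the
capacity-compression-distortion region of a finite-alphabet memoryless sensing
and communication system with two rate-limited helpers. We give a short,
self-contained proof of the whole bound, allowing the same vanishing slack in
rates and distortion as the original proof. The encoders are exponential races,
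used as by Li and Anantharam. The decoders raise the race times to a power
slightly below one. A single moment bound and the law of large numbers then
control every error, including that of joint decoding. No typical sets,
covering, packing or Markov lemmas, or rate elimination are needed. A separate
argument reduces the auxiliary alphabets.
\end{abstract}

\section{Introduction}

A sender who knows the state of a channel in advance can use it to raise the
communication rate \cite{gp}, and a rate-limited description of the state can
serve the same purpose \cite{heg}. In integrated sensing and communication
(ISAC), the sender must also estimate the state from a feedback signal
\cite{kck}.

Chen, Boche, Oechtering and Skoglund \cite{cbos} combined these problems. In
their model one helper sees the state sequence before the transmission, another
sees the feedback sequence after it, and each reaches the sender over a
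rate-limited link. Their main theorem is an inner bound that joins the scheme
of \cite{heg} to Berger--Tung compression \cite[Ch.~12]{egk}. Its proof treats
eight error events using covering and packing estimates, the conditional
typicality lemma and the Markov lemma. The auxiliary codebook rates are then
removed by Fourier--Motzkin elimination.

We know of no other published proof of this theorem, but several general methods
address problems of its kind. Lee and Chung \cite{lc} prove a unified coding
theorem by typicality. Yassaee, Aref and Gohari \cite{yag} use stochastic coders
and Jensen's inequality, and Song, Cuff and Poor \cite{scp} use soft covering.
Both of these methods keep the auxiliary codebook rates, with separate
conditions for encoding and decoding. The closest work is that of Li and
Anantharam \cite{la}. Their Poisson matching lemma, built on the sampling method
of \cite{maddison,leg}, removes the auxiliary rates and gives very short proofs
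when one codebook is decoded. Here, however, two descriptions must be decoded
together. For several codebooks, Liu and Li \cite{ll} rank the candidates, bound
the rank of the true one by the generalized matching lemma of \cite{la}, and
turn ranks into a distribution with harmonic weights. They follow this
distribution by a refinement lemma while decoding one variable at a time.

This paper proves the inner bound of \cite{cbos} without those steps. As in the
original proof, the alphabets are finite and an arbitrarily small slack is
allowed in rates and distortion. We keep the encoders of \cite{la}, in the
finite form used in \cite{ll}, and change the decoder. Every candidate carries
an exponential random time $T$. The decoder of \cite{la} divides the probability
of the candidate by $T$, whereas ours divides it by $T^\rho$ with $\rho<1$.
Unlike $1/T$, the variable $T^{-\rho}$ has a finite mean, and means multiply over
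independent codebooks. Joint decoding therefore needs only a union bound. The
proof consists of one elementary lemma, this union bound, and the weak law of
large numbers.

We have not seen this decoder elsewhere, although its ingredients are familiar.
The conditional law of a race given its winner is standard; see
\cite{la,yehudayoff}. Fractional powers in error bounds go back at least to
Gallager \cite{gallager}, sums of likelihood ratios drive the analysis in
\cite{yag}, and powers of Poisson arrival times are used for privacy in
\cite{ppr}.

Section~\ref{sec:model} states the model and the results.
Section~\ref{sec:examples} discusses the slack and gives an application.
Section~\ref{sec:proof} proves the inner bound and, separately, the cardinality
bounds.

\section{Models and Results}\label{sec:model}

All alphabets are finite and are written in calligraphic letters. Bold letters
are sequences of length $n$, logarithms are to base two, and
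$[1:N]=\{1,\dots,N\}$. We write $A,B,C$ for the variables $V_{11},V_{12},V_2$ of
\cite{cbos}, and $R_1,R_2$ for the rates $R_{f_1},R_{f_2}$.

\subsection{Models}

The state $\sq S$ is i.i.d.\ with law $P_S$. A memoryless channel $P_{YZ|XS}$
delivers $\sq Y$ to the receiver and $\sq Z$ to the feedback helper. The message
$M$ is uniform on $\mathcal M$ and independent of $\sq S$. A distortion measure
$d:\mathcal S\times\hat{\mathcal S}\to[0,\infty)$, with maximum $d_{\max}$, is
extended to sequences by averaging over the $n$ positions.

\begin{definition}\label{def:code}
A code of length $n$ consists of five deterministic maps:
\begin{itemize}
\item a state helper $\mathcal S^n\to\mathcal M_1$;
\item a feedback helper $\mathcal Z^n\to\mathcal M_2$;
\item a message encoder $\mathcal M\times\mathcal M_1\to\mathcal X^n$;
\item a decoder $\mathcal Y^n\to\mathcal M$, with output $\hat M$;
\item an estimator $\mathcal M\times\mathcal M_1\times\mathcal M_2\times
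\mathcal X^n\to\hat{\mathcal S}^n$, with output $\hat{\sq S}$.
\end{itemize}
\end{definition}

\begin{definition}\label{def:ach}
The region $\mathsf C(D)$ consists of the nonnegative triples $(R,R_1,R_2)$ such
that, for every $\epsilon>0$ and all large $n$, some code satisfies
\begin{equation}\label{eq:sizes}
|\mathcal M|\ge 2^{n(R-\epsilon)},\qquad
|\mathcal M_1|\le 2^{n(R_1+\epsilon)},\qquad
|\mathcal M_2|\le 2^{n(R_2+\epsilon)},
\end{equation}
together with $\Pr\{\hat M\ne M\}\le\epsilon$ and
$\E[d(\sq S,\hat{\sq S})]\le D+\epsilon$.
\end{definition}

\begin{remark}
The definition printed in \cite{cbos} has no $\epsilon$ in the rates or the
distortion, but the proof there uses both kinds of slack.
Section~\ref{sec:slack} shows that the inner bound is false if either is
removed, and gives conditions under which neither is needed.
\end{remark}

\subsection{Main Results}

Let $\Rin(D)$ be the set of nonnegative triples $(R,R_1,R_2)$ satisfying
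\begin{equation}\label{eq:region}
\begin{aligned}
R&\le I(U;Y|Q)-I(U;A|Q),\\
R_1&\ge I(A;S|Q)+I(B;S,Z|A,U,C,Q),\\
R_2&\ge I(C;S,Z|A,U,B,Q),\\
R_1+R_2&\ge I(A;S|Q)+I(B,C;S,Z|A,U,Q)
\end{aligned}
\end{equation}
for some finite-valued $Q,A,B,C,U$ with joint law
\begin{equation}\label{eq:law}
P_QP_SP_{A|SQ}P_{B|ASQ}P_{U|AQ}P_{X|UAQ}P_{YZ|XS}P_{C|ZQ}
\end{equation}
and some function $h$ with $\E[d(S,h(Q,U,X,B,C))]\le D$.

\begin{theorem}[The inner bound of \cite{cbos}]\label{thm:main}
For every $D\ge0$,
\[
\Rin(D)\subseteq\mathsf C(D).
\]
More precisely, for every $(R,R_1,R_2)\in\Rin(D)$ and $\epsilon>0$ there are codes
satisfying \eqref{eq:sizes} with
\begin{equation}\label{eq:goal}
\Pr\{\hat M\ne M\ \text{or}\ d(\sq S,\hat{\sq S})>D+\epsilon\}\to0
\qquad(n\to\infty).
\end{equation}
\end{theorem}

The region in \cite{cbos} also restricts the sizes of the auxiliary alphabets.
We allow all finite sizes, so Theorem~\ref{thm:main} contains
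\cite[Theorem~1]{cbos}. The next result is not used in its proof. It shows that
the two regions are equal, since each bound below is at most the corresponding
bound in \cite{cbos}.

\begin{proposition}\label{prop:card}
The region $\Rin(D)$ is unchanged under the restrictions
\[
|\mathcal Q|\le5,\quad |\mathcal A|\le|\mathcal S|,\quad
|\mathcal B|\le|\mathcal S|^2,\quad
|\mathcal U|\le|\mathcal S||\mathcal X|,\quad |\mathcal C|\le|\mathcal Z|.
\]
\end{proposition}

\emph{Roles of the auxiliary random variables:} The sender recovers the
description $A$ of the state before transmitting, and adapts the codeword $U$ to
it. After the transmission it jointly recovers a second description $B$ of the
state and a description $C$ of the feedback. Time sharing is handled by $Q$.

\emph{Sketch of the proof:} Each encoder selects its sequence by a race, which
samples the desired conditional law exactly. Encoding thus never fails. Provided
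the sender uses the true $\sq A$, all the sequences together are exactly i.i.d.\
with law \eqref{eq:law}. Given these sequences, the probability of a decoding
error is at most a sum of five terms: one for $\sq A$ and one for each line of
\eqref{eq:region}. Each term vanishes by the law of large numbers.

\section{Examples and Applications}\label{sec:examples}

\subsection{The Slack in Rates and Distortion}\label{sec:slack}

Let $X,Y,Z$ be constant, let $S$ be Bernoulli$(p)$ with $0<p<1/2$, and let $d$ be
the Hamming distortion. The choice $B=S$ gives $(0,H(S),0)\in\Rin(0)$. Expected
distortion exactly zero forces the state helper to be injective, which takes
rate $1>H(S)$. So the slack in distortion is necessary.

Next let $S,Z$ be constant, let $d=0$, and take a binary erasure channel with
erasure probability $1/2$. A uniform $U=X$ gives $(1/2,0,0)\in\Rin(0)$. If there
are at least $2^{n/2}$ messages and $k$ symbols survive, decoding succeeds with
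probability at most $2^{k-n/2}$. Since $\Pr\{k\le n/2-1\}\to1/2$, the error
probability is at least $1/4-o(1)$. So the slack in rate is necessary too.

Both examples lie on a boundary. Put
$D_{\min}=\E[\min_{\hat s}d(S,\hat s)]$.

\begin{corollary}
Suppose that $D>D_{\min}$ and that $(R,R_1,R_2)\in\Rin(D)$ with all four
inequalities in \eqref{eq:region} strict. Then for all large $n$ there are codes
with $|\mathcal M|=\lceil2^{nR}\rceil$, $|\mathcal M_i|\le2^{nR_i}$ and
$\E[d(\sq S,\hat{\sq S})]\le D$, whose error probability tends to zero.
\end{corollary}

\begin{proof}
Give $Q$ a new value, of probability $\lambda>0$, at which $B=S$, the variables
$A,C,U,X$ are constant, and $h$ minimizes $d(B,\cdot)$. The distortion becomes at
most $D'=(1-\lambda)D+\lambda D_{\min}<D$. The right sides of \eqref{eq:region}
are affine in $\lambda$, so $(R+\delta,R_1-\delta,R_2-\delta)\in\Rin(D')$ for
small $\lambda,\delta>0$. Apply Theorem~\ref{thm:main} to this point with
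$\epsilon<\min\{\delta,D-D'\}$. Keep the $\lceil2^{nR}\rceil$ messages for which
the event in \eqref{eq:goal} is least likely. Its probability does not increase,
so the error probability vanishes and the expected distortion is at most
$D'+\epsilon+o(1)<D$.
\end{proof}

\subsection{Informed Receiver}

\begin{corollary}
If the receiver also observes $\sq S$, then Theorem~\ref{thm:main} holds with
the first line of \eqref{eq:region} replaced by $R\le I(U;Y|S,A,Q)$.
\end{corollary}

\begin{proof}
In the scheme of Section~\ref{sec:scheme}, the receiver can now compute $\sq A$
as the state helper does. Let it use $P(\sq u|\sq y,\sq s,\sq a)$ in place of
$P(\sq u|\sq y)$. The analysis is the same, and the second line of
\eqref{eq:five} now requires $R\le H(U|A,Q)-H(U|Y,S,A,Q)$. This difference equals
$I(U;Y|S,A,Q)$ because $I(U;S|A,Q)=0$.
\end{proof}

With $Q$ constant, $U=X$, $C=Z=Y$ and $R_2\ge\log|\mathcal Y|$, this is the inner
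bound of \cite[Corollary~1]{cbos}.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Exponential Races}

A \emph{table} is a finite family $(T(v))_v$ of independent exponential random
variables of mean one. Given a probability vector $p$ of \emph{weights}, the
\emph{winner} is the entry that minimizes $T(v)/p(v)$. Entries of weight zero
never win, and ties have probability zero.

\begin{lemma}\label{lem:race}
Let $0<\rho<1$ and $\kappa=\Gamma(1+\rho)\Gamma(1-\rho)$. If $p(v)>0$ and
$v'\ne v$, then
\[
\Pr\{v\text{ wins}\}=p(v),\qquad
\E\left[\left(\frac{T(v)}{T(v')}\right)^{\rho}\,\middle|\,v\text{ wins}\right]
\le\kappa\,p(v)^\rho .
\]
\end{lemma}

\begin{proof}
Given $T(v)=t$, the entry $v$ wins when $T(w)>tp(w)/p(v)$ for all $w\ne v$. Hence
\[
\Pr\{v\text{ wins},\,T(v)\in dt\}
=e^{-t}\prod_{w\ne v}e^{-tp(w)/p(v)}\,dt=e^{-t/p(v)}\,dt,
\]
which integrates to $p(v)$. Given that $v$ wins and $T(v)=t$, memorylessness
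makes $T(v')$ a nonnegative constant plus an exponential variable of mean one.
The conditional mean of $T(v')^{-\rho}$ is therefore at most
$\int_0^\infty x^{-\rho}e^{-x}dx=\Gamma(1-\rho)$. It remains to multiply by
$p(v)^{-1}\int_0^\infty t^\rho e^{-t/p(v)}dt=\Gamma(1+\rho)p(v)^\rho$.
\end{proof}

\subsection{Coding Scheme}\label{sec:scheme}

Fix $(R,R_1,R_2)\in\Rin(D)$, a corresponding law \eqref{eq:law} and function $h$,
and $\epsilon>0$. The letter $P$ denotes marginals and conditionals of the
$n$-fold product of \eqref{eq:law}, chosen arbitrarily when the condition has
probability zero. \emph{In this subsection every $P$ is also conditioned on the
time-sharing sequence, and every entropy and mutual information on $Q$.} Set
\[
R_A=I(A;S)+\epsilon,\qquad R_B=R_1-I(A;S)+\epsilon,\qquad R_C=R_2+\epsilon .
\]
These rates are positive. Let $N_V=\lfloor2^{nR_V}\rfloor$ for $V=A,B,C$, let
$N_X=1$, and let $N_U=\lceil2^{n(R-\epsilon)}\rceil$ be the number of messages.
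The constant $\rho\in(0,1)$ is chosen below and does not depend on $n$.

\emph{Codebook generation:} Draw $\sq Q$ i.i.d.\ from $P_Q$. For each
$V\in\{A,B,C,U,X\}$, independently draw a table $T_V(j,\sq v)$ indexed by
$[1:N_V]\times\mathcal V^n$. All terminals know $\sq Q$ and the tables.

\emph{Encoding at the state helper:} Let $(J_A,\sq A)$ be the winner of $T_A$
with weights $P(\sq a|\sq S)/N_A$. Let $(J_B,\sq B)$ be the winner of $T_B$ with
weights $P(\sq b|\sq A,\sq S)/N_B$. Send $(J_A,J_B)$.

\emph{Encoding at the sender:} Let $\hat{\sq A}$ maximize the score
\[
P(\sq a)\,T_A(J_A,\sq a)^{-\rho}.
\]
Let $(M,\sq U)$ be the winner of $T_U$ with weights
$\mathbb I\{j=M\}P(\sq u|\hat{\sq A})$. Transmit the winner $\sq X$ of $T_X$ with
weights $P(\sq x|\sq U,\hat{\sq A})$.

\emph{Encoding at the feedback helper:} Let $(J_C,\sq C)$ be the winner of $T_C$
with weights $P(\sq c|\sq Z)/N_C$. Send $J_C$.

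\emph{Decoding at the receiver:} Let $\hat M$ be the first component of the pair
$(m,\sq u)$ that maximizes the score
\[
P(\sq u|\sq Y)\,T_U(m,\sq u)^{-\rho}.
\]

\emph{Decoding and estimation at the sender:} Let $(\hat{\sq B},\hat{\sq C})$
maximize the score
\[
P(\sq b,\sq c|\hat{\sq A},\sq U)\,T_B(J_B,\sq b)^{-\rho}\,T_C(J_C,\sq c)^{-\rho},
\]
and put $\hat S_i=h(Q_i,U_i,X_i,\hat B_i,\hat C_i)$. All ties are broken in a
fixed order.

\medskip
\textbf{Error Analysis:} Consider the \emph{ideal run}, in which the sender
still computes $\hat{\sq A}$ but uses $\sq A$ in its place. In that run let
\[
\mathcal E=\{\hat{\sq A}\ne\sq A\}\cup\{\hat M\ne M\}\cup
\{(\hat{\sq B},\hat{\sq C})\ne(\sq B,\sq C)\}.
\]
Realize the channel by drawing in advance an independent output pair for every
$(\sq x,\sq s)$, and use the same randomness in the actual and ideal runs. The
two runs then agree outside $\mathcal E$. We work in the ideal run and show that
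$\Pr\{\mathcal E\}\to0$.

\emph{The law of the transcript:} Let
\[
\Omega=(\sq Q,\sq S,M,J_A,\sq A,J_B,\sq B,\sq U,\sq X,\sq Y,\sq Z,J_C,\sq C).
\]
A value $\omega$ of $\Omega$ specifies both the weights and the winner of every
race. So $\{\Omega=\omega\}$ is an intersection of independent events: one on
$(\sq Q,\sq S,M)$, one on the channel, and one on each table, namely that the
specified entry wins with the specified weights. Multiplying their probabilities
by Lemma~\ref{lem:race} and summing over $m,j_A,j_B,j_C$ gives the first fact
below. The independence of the events' sources gives the second.
\begin{enumerate}
\item The tuple $(\sq Q,\sq S,\sq A,\sq B,\sq U,\sq X,\sq Y,\sq Z,\sq C)$ consists
of $n$ i.i.d.\ copies of \eqref{eq:law}.
\item Given $\Omega=\omega$, the tables are independent, and each is conditioned
only on its own winner.
\end{enumerate}

\emph{The union bound:} Fix $\omega$ of positive probability. The winners have
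weights
\[
p_A=\frac{P(\sq a|\sq s)}{N_A},\qquad p_U=P(\sq u|\sq a),\qquad
p_B=\frac{P(\sq b|\sq a,\sq s)}{N_B},\qquad p_C=\frac{P(\sq c|\sq z)}{N_C}.
\]
Put $\theta_V=\kappa p_V^\rho$. A decoder errs only if some wrong candidate scores
at least as much as the true one. Its error probability is thus at most the sum,
over wrong candidates, of the expected ratio of their score to the true score. By
fact~2 and Lemma~\ref{lem:race}, each table $T_V$ in which a candidate differs
from the winner contributes a factor of at most $\theta_V$ to this expectation.
Therefore
\begin{align}
\Pr\{\hat{\sq A}\ne\sq a\,|\,\omega\}
&\le\sum_{\sq a'\ne\sq a}\frac{P(\sq a')}{P(\sq a)}\,\theta_A
\le\frac{\theta_A}{P(\sq a)},\label{eq:errA}\\
\Pr\{\hat M\ne m\,|\,\omega\}
&\le\sum_{m'\ne m}\sum_{\sq u'}\frac{P(\sq u'|\sq y)}{P(\sq u|\sq y)}\,\theta_U
\le\frac{2^{n(R-\epsilon)}\,\theta_U}{P(\sq u|\sq y)},\label{eq:errM}\\
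\Pr\{(\hat{\sq B},\hat{\sq C})\ne(\sq b,\sq c)\,|\,\omega\}
&\le\sum_{(\sq b',\sq c')\ne(\sq b,\sq c)}
\frac{P(\sq b',\sq c'|\sq a,\sq u)}{P(\sq b,\sq c|\sq a,\sq u)}\,
\theta_B^{\mathbb I\{\sq b'\ne\sq b\}}\,
\theta_C^{\mathbb I\{\sq c'\ne\sq c\}}\notag\\
&\le\frac{\theta_B}{P(\sq b|\sq a,\sq u,\sq c)}
+\frac{\theta_C}{P(\sq c|\sq a,\sq u,\sq b)}
+\frac{\theta_B\theta_C}{P(\sq b,\sq c|\sq a,\sq u)}.\label{eq:errBC}
\end{align}
The last three terms collect the candidates with $\sq c'=\sq c$, those with
$\sq b'=\sq b$, and the rest.

\emph{The limit:} Now let $\omega=\Omega$ be random. By fact~1 and the weak law of
large numbers, $-\frac1n\log p_V\to e_V$ in probability, where
\[
e_A=R_A+H(A|S),\quad e_U=H(U|A),\quad e_B=R_B+H(B|A,S),\quad e_C=R_C+H(C|Z).
\]
Likewise, $-\frac1n\log$ of each denominator in
\eqref{eq:errA}--\eqref{eq:errBC} tends to the corresponding entropy. Under
\eqref{eq:law} we have $P_{BC|SZAU}=P_{B|AS}P_{C|Z}$, so
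\begin{align*}
I(B;S,Z|A,U,C)&=H(B|A,U,C)-H(B|A,S),\\
I(C;S,Z|A,U,B)&=H(C|A,U,B)-H(C|Z),\\
I(B,C;S,Z|A,U)&=H(B,C|A,U)-H(B|A,S)-H(C|Z).
\end{align*}
The definition of $R_A$ and the four lines of \eqref{eq:region} thus read
\begin{equation}\label{eq:five}
\begin{aligned}
e_A&=H(A)+\epsilon,\\
e_U&\ge(R-\epsilon)+H(U|Y)+\epsilon,\\
e_B&\ge H(B|A,U,C)+\epsilon,\\
e_C&\ge H(C|A,U,B)+\epsilon,\\
e_B+e_C&\ge H(B,C|A,U)+2\epsilon.
\end{aligned}
\end{equation}
Choose $\rho<1$ so that $\rho e_V\ge e_V-\epsilon/2$ for $V=A,U,B,C$. Since
$\kappa$ is a constant, $-\frac1n\log\theta_V\to\rho e_V$. By \eqref{eq:five},
$\frac1n\log$ of each of the five final terms in
\eqref{eq:errA}--\eqref{eq:errBC} converges in probability to a limit of at most
$-\epsilon/2$. Hence $\Pr\{\mathcal E|\Omega\}\to0$ in probability. This quantity
is at most one, so $\Pr\{\mathcal E\}\to0$.

\medskip
\textbf{State Estimation:} Outside $\mathcal E$, the actual run has $\hat M=M$ and
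its distortion equals the value of
\[
\frac1n\sum_{i=1}^n d\bigl(S_i,h(Q_i,U_i,X_i,B_i,C_i)\bigr)
\]
in the ideal run. By fact~1, this is an average of bounded i.i.d.\ terms of mean
at most $D$. So the event in \eqref{eq:goal} has probability $\eta_n\to0$,
averaged over $\sq Q$ and the tables. Fix a realization of these for which the
probability is at most $\eta_n$.

All maps are now deterministic. They have the form required by
Definition~\ref{def:code}, because $\hat{\sq A}$, $\sq U$ and $\sq X$ are functions
of $(M,J_A)$. The sizes are
\[
|\mathcal M|=N_U\ge2^{n(R-\epsilon)},\qquad
|\mathcal M_1|=N_AN_B\le2^{n(R_1+2\epsilon)},\qquad
|\mathcal M_2|=N_C\le2^{n(R_2+\epsilon)}.
\]
The error probability is at most $\eta_n$, and the expected distortion is at most
$D+\epsilon+\eta_nd_{\max}$. Replacing $\epsilon$ by $\epsilon/2$ completes the
proof of Theorem~\ref{thm:main}.\hfill$\square$

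\subsection{Cardinality Bounds}

We prove Proposition~\ref{prop:card}. In place of the perturbation method
\cite{ga} used in \cite{cbos}, we split the law of an auxiliary variable into
vertices of a polytope and add the index of the vertex to $Q$. This device is
known. Jana \cite{jana} obtains bounds of this kind for Berger--Tung regions, and
a similar reduction appears in \cite[Proposition~4.12]{bgss}.

Condition on one value of $Q$ and omit it from the notation. Let $(V,K)$ be one
of the pairs
\begin{equation}\label{eq:pairs}
(A,\,S),\qquad(B,\,(A,S)),\qquad(U,\,(A,X)),\qquad(C,\,Z).
\end{equation}
Consider the vectors $\mu\ge0$ on the support of $V$ that satisfy
$\sum_v\mu(v)P_{K|V}(k|v)=P_K(k)$ for all $k$. They form a polytope of probability
vectors that contains $P_V$, and each vertex has at most
$|\operatorname{supp}K|$ nonzero entries. Write $P_V=\sum_w\pi(w)\mu_w$ as a
convex combination of vertices. Generate $W$ from $V$ alone, with
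$P_{W|V}(w|v)=\pi(w)\mu_w(v)/P_V(v)$. Then
\begin{enumerate}
\item[(i)] given $V$, the variable $W$ is independent of all the others;
\item[(ii)] $W$ is independent of $K$.
\end{enumerate}
Conditioning on $W=w$ multiplies the joint law by $r(v)=\mu_w(v)/P_V(v)$, and
$\E[r(V)|K]=1$ by (ii). We may therefore absorb $r$ into $P_{A|S}$, $P_{B|AS}$,
$P_{UX|A}$ or $P_{C|Z}$, respectively, and that factor remains a conditional law.
So appending $W$ to $Q$ preserves the form \eqref{eq:law}. The distortion does not
change.

We check that no constraint in \eqref{eq:region} becomes tighter. Each of the
three terms $I(\,\cdot\,;S,Z|\,\cdot\,)$ has the form
$H(S,Z|\,\cdot\,)-H(S,Z|A,B,C,U)$. Conditioning on $W$ cannot increase the first
entropy, and by (i) it preserves the second. For the other terms there are two
cases.
\begin{itemize}
\item Let $V=A$. Then $I(A;S)=H(S)-H(S|A)$ is preserved, by (i) and (ii). Also
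$I(U;Y)-I(U;A)=H(U|A)-H(U|Y)$ cannot decrease, by (i).
\item Let $V\ne A$. By \eqref{eq:law}, $V$ depends on the tuple $L$ of all other
original variables only through $K$. Together with (i) and (ii), this makes $W$
independent of $L$. Hence $H(L')$ and $H(L'|V)$ are preserved for every subtuple
$L'$ of $L$, and so are $I(A;S)$, $I(U;Y)$ and $I(U;A)$.
\end{itemize}

Apply this step to the four pairs \eqref{eq:pairs} in order, each time at every
value of the current $Q$. Conditioning never enlarges a support. At each value of
the final $Q$, the variables $A,B,U,C$ therefore take at most $|\mathcal S|$,
$|\mathcal S|^2$, $|\mathcal S||\mathcal X|$ and $|\mathcal Z|$ values. Since $h$
may depend on $Q$, we can relabel them into common alphabets of these sizes.

Finally, fix the conditional laws given $Q$. The distortion and the four right
sides of \eqref{eq:region} are then linear in $P_Q$. Minimize the distortion
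while holding these four quantities and the total mass fixed. This linear program
has five equality constraints, so it has an optimal solution with at most five
nonzero entries.\hfill$\square$

\section{Conclusion}

For finite alphabets and with vanishing slack, the inner bound of \cite{cbos}
follows from one moment bound for exponential races and the law of large numbers.
Exact sampling, as in \cite{la}, removes the encoding errors and the Markov
lemma. The exponent $\rho<1$ reduces joint decoding to a union bound whose terms
match the inequalities of the region. Whether the bound is tight in general is
not addressed here.

\end{document}
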